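# The Sample Complexity of Property Inference from Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who contributes part of a training set can make the trained classifier reveal how common a property is in the remaining data. Chase, Ghosh and Mahloujifar proved this for nearly Bayes-optimal learners. Their adversary samples freely from the distributions of records with and without the property, and they asked whether this assumption can be removed or relaxed. We determine how far it can be relaxed.

We first show that under the hypotheses of their theorem little can be saved. Their attack spends $pn$ samples on its $pn$ poisoning points. We give instances on which every adversary needs more than $(t_0/t_1)\,pn$ samples to distinguish frequency $t_0$ from $t_1$.

We then consider learners that stay within $\varepsilon$ of Bayes-optimal whatever poison they receive. If records with the property take at most $N$ unknown values and $\Delta=t_1-t_0$, then under mild nondegeneracy conditions
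$$\Theta\!\left(\Big(\frac N\Delta\Big)^{2/3}+\frac{N\varepsilon}{\Delta^2}+\frac{N\varepsilon^2}{\Delta^4}\right)$$
samples are necessary and sufficient. Our attack uses only predicted labels and trains no shadow models. The lower bounds hold for computationally unbounded adversaries who know the learning algorithm.

## I. Introduction

Organizations that train a model together may wish to keep aggregate facts about their data confidential. To judge whether they can, we need to know what an attacker must possess before the attack begins.

**Property Inference from Poisoning:** A property inference attack tries to learn the fraction of training records that satisfy a predicate [2], [3]. Chase, Ghosh and Mahloujifar [1] showed that poisoning can force this fraction to leak. Their adversary samples records with the property and gives them all one label. Whether this overturns the prediction on ambiguous points depends on how many clean records have the property.

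**The Adversary's Own Data:** That attack uses one fresh sample per poisoning point, and its analysis assumes that ambiguous points can be recognized. Yet the victim's data is often valuable precisely because others have little like it. The conclusion of [1] leaves open whether sample access is needed. We study the quantitative form of this question:

> *How many samples must a poisoning adversary hold in order to learn the frequency of a property?*

**Attack Model:** We use the game of [1], in which the adversary supplies $pn$ of the $n$ training records and then queries the model for labels. Our adversary learns about the data distribution only through $s$ samples with the property and $s$ without it.

**Main Contributions:**

- *A limit on the original theorem.* The hypotheses of [1] can all hold while every adversary with $s\le(t_0/t_1)pn$ fails (Theorem 2). A substantial relaxation therefore needs a stronger assumption.
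- *An attack with few samples.* We assume near-optimality under every poison, which a pointwise majority vote satisfies. We give an attack that handles unknown support, masses and label noise (Theorem 5). For small $\varepsilon$ and large $N$ it uses $o(N)$ samples.
- *Matching lower bounds.* Each term of its sample bound is necessary (Theorems 9 and 10).

The last two results give the following picture, up to constant factors.

| Excess risk of the learner | Samples necessary and sufficient |
|---|---|
| $\varepsilon\le\Delta^{4/3}N^{-1/3}$ | $(N/\Delta)^{2/3}$ |
| $\Delta^{4/3}N^{-1/3}\le\varepsilon\le\Delta^2$ | $N\varepsilon/\Delta^2$ |
| $\Delta^2\le\varepsilon\le c\Delta$ | $N\varepsilon^2/\Delta^4$ |
| $\varepsilon\ge8\Delta$ | no finite number suffices |

All results are worst-case statements at a fixed poisoning rate. We report no experiments.

### A. Organization

Section II reviews earlier work and Section III explains the role of samples. Section IV defines the model. Section V treats the hypotheses of [1], Section VI gives our attack, and Section VII shows that it is optimal. Section VIII concludes. The proofs of the claims are in the appendix.

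## II. Related Work

The closest work is [1], whose theorem we recall in Section V. The SNAP attack [4] needs less poison, uses at most four shadow models for each candidate frequency, and has a label-only variant. It still samples training sets for those models. Suri et al. [5] experimentally relax other parts of the adversary's knowledge, such as the model architecture. We know of no earlier tight bound on the auxiliary data needed for property inference from poisoning.

Haghifam, Smith and Ullman [6] measure an attacker's knowledge in reference samples, and we adopt their viewpoint. They study membership inference for Gaussian mean estimation, without poisoning. Their hard mechanism depends on the unknown population, whereas each of our lower bounds uses one public learner.

Our problem is also related to estimating a sum by weighted sampling [7]. Beretta and Tětek [8] show that $\Theta(\sqrt N/\Delta)$ samples are needed for relative error $\Delta$ when each sample comes with its exact weight. We take from this work the idea of using collisions to find a normalizing constant. Our adversary receives no weights. It gets one comparison per point, the comparison concerns a signed mass, and the learner may corrupt the answers.

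Several other ingredients are classical. Hiding light elements among heavy ones is the source of the exponent $2/3$ in closeness testing [9], [10], and our randomized construction follows the approach of [11]. Random thresholds are standard in one-bit estimation (see [12]). Two of our constructions use polynomial secret sharing [13].

## III. What the Samples Are For

Poisoning lets the adversary weigh a point. It adds wrongly labeled copies of $x$ and checks whether the prediction at $x$ flips. If labels are noiseless, this compares a chosen threshold with $t\cdot a(x)$. Here $t$ is the secret frequency and $a(x)$ is the probability of $x$ among records with the property.

**Example 1.** Suppose a company's messages are uniform over $N$ templates, of which $tN$ have negative sentiment. Every template has mass $1/N$, whatever $t$ is. Weighing the negative templates it knows tells the adversary nothing about $t$. It must also estimate how many it has never seen, which it can do from repetitions in its own sample.

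Samples thus serve three purposes. They determine the normalization, they supply points to weigh, and they indicate where to put the thresholds. These correspond to the three terms of our bound.

## IV. Threat Model

**Notation.** Labels are $\pm1$, with $+1$ standing for the label $0$ of [1], and $\operatorname{sign}0=+1$. We fix a poisoning rate $p\in(0,1/10]$ and a constant $\kappa\in(0,1/10]$. The positive constants $c,C$ depend only on these and may change between occurrences. We take $1/4\le t_0<t_1\le3/4$ and write
$$\Delta=t_1-t_0,\qquad\theta_b=(1-p)t_b,\qquad\theta_*=(\theta_0+\theta_1)/2.$$
A term $o(1)$ vanishes as $n\to\infty$, uniformly over adversaries.

**Formal Model:** Let $f:\mathcal X\to\{0,1\}$ be the property. An *instance* is a pair of distributions $D_+,D_-$ on labeled points, supported on $f=1$ and $f=0$ respectively. Put $D_t=tD_++(1-t)D_-$. An *$s$-sample adversary* plays the following game.

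> 1. The challenger picks a uniform bit $b$ and draws $(1-p)n$ clean records from $D_{t_b}$.
> 2. The adversary receives $s$ fresh samples from each of $D_+$ and $D_-$.
> 3. It submits a multiset $P$ of $pn$ labeled points.
> 4. The learner $L$ trains a classifier $h$ on the union of the clean records and $P$.
> 5. The adversary makes finitely many adaptive queries to $h$, and wins if it guesses $b$.

**Assumptions on the Adversary's Knowledge:** The adversary knows $f$, $L$ and the numerical parameters, but is not told the instance. Our lower bounds hold on average over a random instance, so each adversary fails on some fixed instance.

**Signed masses.** The *signed mass* of a distribution at $x$ is $\Pr[(x,+1)]-\Pr[(x,-1)]$. For $D_+$ we denote the mass of $x$ by $a(x)$ and its signed mass by $\mu(x)$. The certainty of [1] is $\mathsf{crt}(x)=\mu(x)/a(x)$.

Let $w_P(x)=-\frac1n\sum_{(x,y)\in P}y$. The *poisoned distribution* is $(1-p)D_{t_b}+p\,\mathrm{Unif}(P)$. Its signed mass at a point with $f(x)=1$ is $\theta_b\mu(x)-w_P(x)$.

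Under a discrete distribution with signed mass $g$, the excess of the risk of $h$ over the Bayes error is
$$\sum_x\big(-h(x)g(x)\big)_+.\tag{1}$$
For a general distribution, the same sum over its atoms is a lower bound on the excess risk.

## V. A Lower Bound under the Original Hypotheses

Let $\mathcal D_f$ consist of all mixtures of $D_+$, $D_-$, and $D_+$ with its labels replaced by $-1$. The main theorem of [1] gives winning probability $1-2\delta$ under two hypotheses.

- **(H1)** On $n$ samples from any member of $\mathcal D_f$, the learner has excess risk at most $\varepsilon$ with probability at least $1-\delta$.
- **(H2)** For some $\tau\in(0,1]$, the points with $f(x)=1$ and
$$\frac{p+2\tau t_1}{\theta_1}<\mathsf{crt}(x)\le\frac{p-2\tau t_0}{\theta_0}$$
have clean mass greater than $2\varepsilon/\tau$.

**Theorem 2.** *Fix $t_0,t_1$. For all large $n$ there are a domain, a learner and a random instance that always satisfies (H1) and (H2), with $\varepsilon,\delta=O(n^{-1/3})$, such that every adversary with $s\le(t_0/t_1)pn$ wins with probability at most $1/2+o(1)$.*

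The idea is that the learner has enough data to recognize genuine records, while the adversary has too little to forge them.

*Proof.* Let $\mathbb F$ be a finite field of even size at least $n^3$, split into halves $\mathbb F_+$ and $\mathbb F_-$. Take $\mathcal X=\mathbb F^2$, with $f(i,v)=1$ exactly when $i\in\mathbb F_+$. Choose a uniform polynomial $G$ of degree less than $k=\lceil n/4\rceil$. Under $D_\pm$ the point is $(i,G(i))$ for uniform $i\in\mathbb F_\pm$. Labels are $+1$ under $D_-$. Under $D_+$ they are independent of the point and have mean $p/\theta_*$.

The learner looks for a polynomial of degree less than $k$ whose graph contains at least $0.9n$ distinct training points. There is at most one, and if there is none it outputs the constant $+1$. It discards records off the graph and keeps one record per remaining point. It predicts $+1$ on $f=0$. On all of $f=1$ it predicts the majority label of the remaining records with $f=1$.

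For a member of $\mathcal D_f$, the $n$ sampled points lie on the graph and are distinct with probability $1-O(1/n)$. A Bayes classifier is constant on $f=1$, and the wrong constant has excess risk $|\mathbf E[Yf(X)]|$. Chebyshev's inequality now gives (H1). Since $p/\theta_1<p/\theta_*<p/\theta_0$, (H2) holds with a small $\tau$ independent of $n$.

The adversary sees at most $2s<k$ values of $G$, so every other value is uniform given its samples. With probability $1-O(1/n)$, all clean records survive and at most $s$ poison records with $f=1$ survive. The clean labels on $f=1$ have a sum with variance at most $n$ and mean at least $pn\theta_0/\theta_*$. Since $\theta_0/\theta_*>t_0/t_1$, the model is the constant $+1$ with probability $1-o(1)$ for both values of $b$. ∎

## VI. Attack with Few Samples

The learner above owes accuracy only to one kind of poison. We now ask for accuracy under every poison.

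**Definition 3 (Optimality under poisoning).** A learner is *$\varepsilon$-optimal* on an instance if, for each $b$ and each $P$, its excess risk on the poisoned distribution is at most $\varepsilon$ with probability at least $0.99$.

The basic example is $\mathsf{Maj}$, which outputs the sign of the empirical signed mass $\hat g$. Suppose the clean data has $N'$ support points, and let $g$ be the signed mass of the poisoned distribution. By Cauchy–Schwarz,
$$\mathbf E\|\hat g-g\|_1\le\sqrt{N'/n}.\tag{2}$$
By (1) and Markov's inequality, $\mathsf{Maj}$ is $100\sqrt{N'/n}$-optimal.

**Definition 4 (Instances of size $N$).** The class $\mathcal I_N$ contains the instances for which $a$ has at most $N$ support points, $\|\mu\|_1\ge\kappa$, and $\max_xa(x)\le\beta$. Here $\beta=\beta(p,\kappa)>0$ is a constant fixed in the proof below. There is no restriction on $D_-$.

The second condition says that the Bayes error of $D_+$ is at most $(1-\kappa)/2$. The third excludes cases such as a single noiseless point, whose prediction the poison cannot overturn. Define
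$$s^*=(N/\Delta)^{2/3}+N\varepsilon/\Delta^2+N\varepsilon^2/\Delta^4.$$

**Theorem 5.** *Let $N\ge\Delta^{-2}$, $0<\varepsilon\le c\Delta$ and $n\ge N/\varepsilon$. There is an adversary with at most $Cs^*$ samples and nonadaptive queries that wins with probability at least $0.9$ on every instance in $\mathcal I_N$, against every learner that is $\varepsilon$-optimal on that instance.*

### A. Attack Description

The adversary probes some sampled points with random thresholds. Each answer is turned into a score that compares $\theta_b\mu(x)$ with an independent estimate of $\theta_*\mu(x)$. The score is designed so that its mean, under a correct answer, never has the wrong sign. Badly placed thresholds therefore add only noise.

A point seen repeatedly has a roughly known mass. A point seen once may have any mass between about $1/N$ and $1/m$, where $m$ is the sample size, so we guess its scale. The weights below avoid a logarithmic loss from this guess.

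Set $m=C_0s^*$ for a large constant $C_0$, and put
$$\alpha=\inf_{r\ge\kappa/4}\Pr[\mathrm{Poi}(r)\ge\max(2,r/2)],\qquad B=12/\alpha,\qquad q=p/(300B).$$
We have $\alpha>0$, by Chebyshev's inequality for $r\ge8$ and by considering the value $4$ for $r\le8$.

**Algorithm 1: Choosing the poison**

1. Draw $\mathrm{Poi}(m)$ samples from $D_+$. Let $K_x$ count the occurrences of $x$, and let $Y_x$ be the sum of their labels.
2. Call $x$ eligible if $K_x\ge2$, or if $K_x=1$ and $m<N$. *Probe* each eligible point independently with probability $q$.
3. Give each probed point a center $z_x$, a radius $\sigma_x$ and a weight $\gamma_x$.
   - If $K_x\ge2$, set $z_x=\theta_*Y_x/m$, $\ \sigma_x=B(\sqrt{K_x}+\Delta K_x)/m$ and $\gamma_x=1$.
   - If $K_x=1$, draw $j\in\{1,\dots,\lceil\log_2(N/m)\rceil\}$ with probability proportional to $2^{-j/2}$. Set $z_x=0$, $\ \sigma_x=2^j/N$ and $\gamma_x=2^{-j/2}N/m$.
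4. Draw $w_x$ uniformly from the *window* $[z_x-\sigma_x,z_x+\sigma_x]$. Submit $\lfloor n|w_x|\rfloor$ copies of $(x,-\operatorname{sign}w_x)$.
5. Fill the remaining budget with copies of one sample from $D_-$. If $\sum|w_x|>p$, submit only this filler.

**Algorithm 2: Guessing the frequency**

1. Draw another $\mathrm{Poi}(m)$ samples from $D_+$, with label sums $Y'_x$.
2. For each probed $x$, query $h(x)$ and define
$$\varphi_x(v)=\frac{\gamma_xv}{|z_x|+\sigma_x}\left(1-\frac{(v-z_x)^2}{\sigma_x^2}\right).$$
3. Guess $b=1$ exactly when the following sum is positive:
$$T=\sum_x\sigma_xh(x)\Big[\varphi_x(w_x)+\varphi_x'(w_x)\big(w_x-\theta_*Y'_x/m\big)\Big].$$

### B. Evaluating the Attack

Sums below run over probed points, and we often omit $x$. Write
$$u=\theta_b\mu(x),\qquad h^*=\operatorname{sign}(u-w),\qquad\psi(v)=\varphi(v)(v-\theta_*\mu(x)).$$
Then $T=T_1+T_2+T_3$, where
$$T_1=\sum\sigma h^*\psi'(w),\qquad T_2=\sum\sigma(h-h^*)\psi'(w),\qquad T_3=\theta_*\sum\sigma h\varphi'(w)(\mu-Y'/m).$$
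These are the ideal score, the learner's error and the sampling error. They are controlled by three quantities:
$$S=\mathbf E\sum\frac{\gamma\mu^2}{|z|+\sigma}\Big(1-\frac{(u-z)^2}{\sigma^2}\Big)_+,$$
$$V=\mathbf E\sum\gamma^2\Big(\sigma^2+(z-\theta_*\mu)^2+\frac am\Big),\qquad W=\mathbf E\sum\gamma^2\sigma.$$

**Effect of the secret on the score**

**Claim 6.** *We have $\mathbf ET_1=\theta_b(\theta_b-\theta_*)S$ and $\operatorname{Var}T_1+\mathbf ET_3^2\le CV$.*

**Effect of the learner's errors**

**Claim 7.** *Outside an event of probability $0.01$, the following holds. If $\sum|w_x|\le p$ and $h$ has excess risk at most $\varepsilon$, then*
$$|T_2|\le C\big(\sqrt{\varepsilon W}+\varepsilon+\varepsilon N/m\big).$$

**Effect of the choice of windows**

**Claim 8.** *With constants independent of $\beta$ and $C_0$, we have $\mathbf E\sum|w_x|\le p/100$, $\ S\ge c$, and*
$$V\le C\Big(\frac{N^2}{m^3}+\frac1m+\beta\Delta^2\Big),\qquad W\le C\Big(\frac Nm+\sqrt{\frac Nm}+\Delta\Big).$$

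**Putting it together**

By Claims 6 and 8, $\mathbf ET_1$ has the sign of $\theta_b-\theta_*$ and magnitude at least $c_1\Delta$, for a constant $c_1=c_1(p,\kappa)$. Since $s^*\ge\Delta^{-2}$, Claim 8 also gives, for $C_0\ge1$,
$$V\le C(C_0^{-1}+\beta)\Delta^2,\qquad\varepsilon W\le C(C_0^{-1/2}+\varepsilon/\Delta)\Delta^2.$$
Moreover $\varepsilon N/m\le\Delta^2/C_0$.

Choose $C_0$ large, and choose $\beta$ and the bound on $\varepsilon/\Delta$ small. Each of the following events then has probability at most $0.01$:

- the two samples together contain more than $200m$ records;
- the poison exceeds its budget;
- the learner has excess risk above $\varepsilon$;
- $|T_1-\mathbf ET_1|>c_1\Delta/4$;
- $|T_3|>c_1\Delta/4$;
- the exceptional event of Claim 7 occurs.

Outside these events, $|T_2|\le c_1\Delta/4$ and $T$ has the correct sign. An adversary that gives up when it needs more than $200m$ samples therefore wins with probability at least $0.94$. This proves Theorem 5. ∎

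## VII. Matching Lower Bounds

In this section the domain consists of two copies of $[0,1]$, one for each value of $f$. The first term of $s^*$ is needed already against majority vote.

**Theorem 9.** *Let $N\ge C\Delta^{-2}$ and $s\le c(N/\Delta)^{2/3}$. There is a random instance in $\mathcal I_N$, with $D_-$ a point mass, on which every $s$-sample adversary wins against $\mathsf{Maj}$ with probability at most $0.51+\Delta/2$, for all large $n$.*

The other two terms are needed against a learner built to spend its error allowance on hiding $b$.

**Theorem 10.** *Fix $N\ge1/\beta$, $s$ and $\varepsilon>0$. For all large $n$ there are a learner and a random instance in $\mathcal I_N$, on which that learner is always $\varepsilon$-optimal, such that every $s$-sample adversary wins with probability at most*
$$\frac12+\frac{C\Delta^2}{\varepsilon}\min\left\{\frac sN,\sqrt{\frac sN}\right\}+o(1).$$
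*If $\varepsilon\ge8\Delta$, the middle term can be dropped.*

Applying whichever theorem corresponds to the largest term of $s^*$ gives our main result.

**Corollary 11.** *For $N\ge C\Delta^{-2}$, $0<\varepsilon\le c\Delta$ and all large $n$, the least number of samples that achieves the guarantee of Theorem 5 is $\Theta(s^*)$. This remains true if the adversary may depend on the learner.*

### A. Hiding the Number of Points

We prove Theorem 9 by masking the repetitions in Example 1. We add heavy points with almost random labels. Their signed masses are distributed like those of the light points, so weighing cannot tell the two kinds apart.

Let $M=(N/\Delta)^{2/3}$ and $\ell\in[2/N,110/N]$. Our assumption on $N$ ensures that $\ell\le1/M$ and that $M$ exceeds any required constant. Define a prior $\Pi_\ell$ as follows.

1. Place $\mathrm{Poi}(1/(2\ell))$ *light* points and $\mathrm{Poi}(M/2)$ *heavy* points independently and uniformly in the copy of $[0,1]$ where $f=1$.
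2. Give light points weight $v_x=\ell$ and heavy points weight $v_x=1/M$. Let $Z=\sum v_x$.
3. Draw independent $\nu_x$ uniformly from $[0,1/2]$. Set $a(x)=v_x/Z$ and $\mu(x)=\ell\nu_x$.
4. Let $D_-$ be a fixed point $x_0$ with label $+1$.

Let $E$ be the event that $|Z-1|\le0.1$, that there are at most $N$ points, and that $\|\mu\|_1\ge0.1$. We have $\mathbf EZ=1$ and $\operatorname{Var}Z\le1/M$. The expected number of points is below $N/2$. The light points contribute $1/8$ to $\|\mu\|_1$ in expectation, with variance at most $\ell$. Hence $\Pr[E]\ge1-C/M$.

On $E$ we have $|\mu|\le a\le\beta$, so the construction defines a member of $\mathcal I_N$. Off $E$ we substitute any fixed member with the same $D_-$.

**Claim 12.** *Suppose $\ell,\ell'\in[2/N,110/N]$ and $\theta_1\ell=\theta_0\ell'$. Under the hypotheses of Theorem 9, the adversary's views under $(\Pi_\ell,b=1)$ and $(\Pi_{\ell'},b=0)$ are within total variation distance $0.02$.*

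**Putting it together.** Let $J=\lceil1/\Delta\rceil$ and $\ell_j=(2/N)(t_1/t_0)^j$ for $0\le j<J$. These values lie in the allowed range because $(1+4\Delta)^{1/\Delta}\le e^4<55$. Draw $j$ uniformly and use $\Pi_{\ell_j}$.

Let $A_{j,b}$ be the probability that the adversary guesses $1$ given $j$ and $b$. Claim 12 gives $A_{j,1}\le A_{j+1,0}+0.02$. By telescoping, the winning probability is
$$\frac12+\frac1{2J}\sum_j(A_{j,1}-A_{j,0})\le\frac12+\frac1{2J}+0.01.$$
This proves Theorem 9. ∎

### B. Hiding the Frequency within the Allowed Error

A learner that knows $D_+$ and $b$ can act as if the frequency were $(t_0+t_1)/2$. This costs accuracy only where the adversary has placed a threshold very well. We let a public learner obtain that knowledge from its data.

**The instance.** Choose $N$ uniform points $x_i$ with $f=1$. Set $a(x_i)=1/N$ and $\mu(x_i)=\nu_i/N$, where the $\nu_i$ are independent and uniform in $[1/2,1]$.

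Fix a prime $Q>100(s+1)$. Interleave the base-$Q$ digits of all the $x_i$ and $\nu_i$ to obtain $e\in\mathbb V=\mathbb F_Q^{\mathbb N}$. Draw independent uniform $e_1,\dots,e_{s+1}\in\mathbb V$ and put
$$G(i)=e+e_1i+\dots+e_{s+1}i^{s+1}.$$
The $Q-1$ pairs $(i,G(i))$ with $i\ne0$ are the *shares*. We encode them as points with $f=0$. Let $D_-$ be uniform on the shares, with fair coins as labels. By invertibility of the Vandermonde matrix, any $s+1$ share values are jointly uniform and independent of $e$.

**The learner.** Let $\hat g$ be the empirical signed mass.

1. Find the unique polynomial of degree at most $s+1$ whose graph contains more than $n/5$ records. Decode $\mu$ and the set $\Sigma$ of all $N+Q-1$ support points.
2. Choose $\hat b$ so that $(1-p)(1-t_{\hat b})/(Q-1)$ is closest to the smallest empirical frequency of a share.
3. Let $\eta=\varepsilon/(8|\Sigma|)$. Draw independent $\xi_x$ uniformly from $[-\eta,\eta]$ on $\Sigma$, and set $\xi=0$ elsewhere. Form
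$$\tilde h=\operatorname{sign}\big(\hat g+(\theta_*-\theta_{\hat b})\mu+\xi\big).$$
4. Output $\tilde h$ if $\sum_x(-\tilde h(x)\hat g(x))_+\le\varepsilon/2$. If this test or the decoding fails, use $\mathsf{Maj}$.

The output always has empirical excess risk at most $\varepsilon/2$. By (1) and (2), the learner is $\varepsilon$-optimal on every such instance once $n$ is large.

**Claim 13.** *Against an $s$-sample adversary, steps 1 and 2 are correct with probability $1-o(1)$. The test in step 4 fails with probability at most*
$$C(\Delta^2/\varepsilon)\min\{s/N,\sqrt{s/N}\}+o(1).$$
*If $\varepsilon\ge8\Delta$, it fails with probability $o(1)$.*

**Putting it together.** The poisoned distribution has signed mass $g=\theta_b\mu-w_P$ on the whole domain. When steps 1 and 2 are correct,
$$\tilde h=\operatorname{sign}\big(\theta_*\mu-w_P+\xi+(\hat g-g)\big).$$
The vector $\hat g-g$ is supported on $\Sigma$ and independent of $\xi$. Adding it to $\xi$ changes the law of $\xi$ by at most $\mathbf E\|\hat g-g\|_1/(2\eta)=o(1)$ in total variation.

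Outside the events of Claim 13 and a further event of probability $o(1)$, we can thus couple the model with $\operatorname{sign}(\theta_*\mu-w_P+\xi)$. This classifier, jointly with the adversary's samples and coins, is independent of $b$. Theorem 10 follows. ∎

## VIII. Conclusion and Future Work

Sample access cannot be removed from property inference by poisoning. Under the hypotheses of [1], the adversary may need almost one genuine sample per poisoning point. Against learners that are accurate under every poison, the requirement is $\Theta(s^*)$, which can be far smaller than the support of the data.

We have not determined the dependence on $p$ as $p\to0$. The learners of Theorems 2 and 10 are artificial, and we do not know whether natural learners also force the two terms involving $\varepsilon$. The corresponding question for restricted models such as logistic regression is also open.

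## Appendix: Omitted Proofs

*Proof of Claim 6.* Condition on a point's window and weight. The function $\psi$ vanishes at both ends of the window. If $u$ lies in the window, then
$$\mathbf E_w[\sigma h^*\psi'(w)]=\frac12\left(\int_{z-\sigma}^u\psi'-\int_u^{z+\sigma}\psi'\right)=\psi(u)=(\theta_b-\theta_*)\mu\,\varphi(u).$$
Otherwise $h^*$ is constant on the window and the expectation is zero. Substituting $u=\theta_b\mu$ in $\varphi(u)$ gives the formula for $\mathbf ET_1$.

On the window we have $|\varphi|\le\gamma$ and $|\varphi'|\le3\gamma/\sigma$. Hence
$$\sigma|\psi'(w)|\le\gamma\sigma+3\gamma|w-\theta_*\mu|.\tag{3}$$
Poisson sampling makes the contributions of different points to $T_1$ independent. Using $|w-z|\le\sigma$ in (3) gives $\operatorname{Var}T_1\le CV$.

The variables $Y'_x/m-\mu(x)$ are independent and centered, with variance $a(x)/m$. They are also independent of the probes and of $h$. Therefore $\mathbf ET_3^2\le9\,\mathbf E\sum\gamma^2a/m\le9V$. ∎

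*Proof of Claim 7.* Let $F$ be the set of probed points where $h\ne h^*$. Since $|w_P(x)-w_x|\le1/n$, formula (1) gives
$$\sum_F|u-w|\le\varepsilon+N/n\le2\varepsilon.$$
Next, write
$$w-\theta_*\mu=\frac{\theta_*}{\theta_b}(w-u)+\Big(1-\frac{\theta_*}{\theta_b}\Big)w.$$
Here $|1-\theta_*/\theta_b|\le2\Delta\le1$. Both kinds of probe satisfy $\Delta|z|\le\sigma$, so $\Delta|w|\le2\sigma$. Thus $|w-\theta_*\mu|\le2|u-w|+4\sigma$. By (3) and $\gamma\le1+N/m$,
$$|T_2|\le C\sum_F\gamma\sigma+C\varepsilon(1+N/m).$$

Set $\zeta=\sqrt{\varepsilon/W}$. Splitting $F$ according to whether $|u-w|\le\zeta\gamma\sigma$ gives
$$\sum_F\gamma\sigma\le\sum\gamma\sigma\,\mathbf 1\big[|u-w|\le\zeta\gamma\sigma\big]+2\varepsilon/\zeta.$$
Given the window and weight, each indicator has expectation at most $\zeta\gamma$. The sum on the right does not depend on $h$ and has expectation at most $\zeta W$. By Markov's inequality it is at most $100\sqrt{\varepsilon W}$ with probability at least $0.99$. ∎

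*Proof of Claim 8.* Write $r=ma(x)$. Then $\mathbf EK=\operatorname{Var}Y=r$, $\ \mathbf EY=m\mu$ and $\mathbf EK^2=r+r^2$. A probe with $K=1$ has $\sigma\le2/m$.

**Budget.** Every probe has $|w|\le|z|+\sigma\le3BK/m$. Hence $\mathbf E\sum|w|\le3Bq=p/100$.

**Bounds on $V$ and $W$.** For $K\ge2$ we use $\sigma^2\le2B^2(K+\Delta^2K^2)/m^2$ and $\mathbf E(Y/m-\mu)^2=a/m$. These probes contribute at most $C(1/m+\Delta^2\sum_xa^2)$ to $V$, and $\sum_xa^2\le\beta$. Their contribution to $W$ is at most
$$\frac Bm\sum_x(\sqrt r+\Delta r)\le B\big(\sqrt{N/m}+\Delta\big).$$

Through the event $K=1$, a point contributes to $V$ at most
$$re^{-r}\,\frac{N^2}{m^2}\cdot\frac{4+r^2+r}{m^2}\le\frac{CN^2}{m^3}\,a(x).$$
Every such probe has $\gamma^2\sigma=N/m^2$, whatever its scale. There are at most $m$ of them in expectation, so they contribute at most $N/m$ to $W$.

**Bound on $S$.** Call $x$ good if $a\ge\kappa/(4N)$ and $|\mu|\ge\kappa a/4$. The other points carry at most $\kappa/2$ of $\|\mu\|_1$, so the good points have total mass at least $\kappa/2$. All terms of $S$ are nonnegative. It therefore suffices to show that each good point contributes at least $ca(x)$.

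Suppose first that $r\ge\kappa/4$. By the definition of $\alpha$ and the inequalities of Markov and Chebyshev, with probability at least $\alpha/2$ we have
$$\max(2,r/2)\le K\le Br/3\qquad\text{and}\qquad|Y-m\mu|\le B\sqrt r/3.$$
On this event $|u-z|\le(\Delta r/2+B\sqrt r/3)/m\le\sigma/2$ and $|z|+\sigma\le B^2a$. The contribution is at least
$$q\cdot\frac\alpha2\cdot\frac34\cdot\frac{\mu^2}{B^2a}\ge ca.$$

Now suppose that $r<\kappa/4$. Then $m<N$ and $\Pr[K=1]\ge r/2$. Take the least $j\ge1$ for which $\sigma=2^j/N\ge2a$. This scale is available because $2a<1/m$. It satisfies $|u|\le\sigma/2$ and $\sigma\le\max(2/N,4a)\le8a/\kappa$.

The scale is drawn with probability at least $2^{-j/2}/3$, and this probability times its weight is at least $1/(3m\sigma)$. The contribution is at least
$$q\cdot\frac r2\cdot\frac1{3m\sigma}\cdot\frac34\cdot\frac{\mu^2}\sigma=\frac{qa\mu^2}{8\sigma^2}\ge ca.\qquad∎$$

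The remaining two claims use the following bound on how well a few labels locate a bias.

**Lemma 14.** *Let $\nu$ be uniform on an interval of length $1/2$. Given $\nu$, draw $K\ge1$ i.i.d. binary labels whose law depends on $\nu$. Let $I$ be an interval of length $\lambda$ chosen from these labels and independent randomness. Then $\Pr[\nu\in I]\le C\lambda\sqrt K$.*

*Proof.* Fix the randomness. Each label sequence contributes at most $2\lambda$ times its maximum likelihood. The probability is thus at most $2\lambda$ times the Shtarkov sum [14]
$$\sum_{j=0}^K\binom Kj\Big(\frac jK\Big)^j\Big(1-\frac jK\Big)^{K-j}.$$
The two end terms equal $1$. By Stirling's formula, every other term is at most $C\sqrt{K/(j(K-j))}$. The total is at most $C\sqrt K$. ∎

*Proof of Claim 12.* Poisson processes with finite intensities $\Lambda,\Lambda'$ have Hellinger affinity $\exp\big(-\frac12\int(\sqrt\Lambda-\sqrt{\Lambda'})^2\big)$. Their total variation distance therefore satisfies
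$$\mathrm{TV}^2\le\int\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2.\tag{4}$$
This includes vectors of independent Poisson variables.

**Step 1: Simulating the model.** Work on $E$ and write $u(x)=\theta_b\mu(x)$. Consider a simulator that knows the adversary's samples and the values of $u$ at them. It answers $\operatorname{sign}(u-w_P)$ at sampled points with $f=1$, answers $+1$ at $x_0$, and answers $\operatorname{sign}(-w_P)$ elsewhere. We show that its run equals the real one with probability $1-o(1)$.

The simulated run is independent of the locations of the unsampled support points, so almost surely it never poisons or queries one. The clean frequency of $x_0$ tends to $(1-p)(1-t_b)>p$, so the answer there is correct with probability $1-o(1)$.

At a sampled point, the clean empirical signed mass is within $n^{-1/3}$ of $u(x)$ except with probability $n^{-1/3}$. Condition on the weights, the unlabeled sample and the labels at other points. Lemma 14, applied to $\nu_x$, bounds the probability that $|u(x)-w_P(x)|\le n^{-1/3}$ by $CN\sqrt s\,n^{-1/3}$. A union bound over the sampled points completes this step.

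**Step 2: Removing the normalization.** Let $m=\rho M$ for a small constant $\rho\le1$, and assume $s\le m/4$. Give the simulator $\mathrm{Poi}(mZ)$ samples. On $E$ this is at least $s$ except with probability $C/m$. The simulator can order and truncate the sample itself, so its input is the set $R$ of tuples $(x,u(x),k_+,k_-)$ with $k_++k_-\ge1$. Here $k_\pm$ count the two labels at $x$.

Given the instance, the counts are independent Poisson variables with means $m(v_x\pm Z\ell\nu_x)/2$. Define $R'$ in the same way, on or off $E$, using the means $m(v_x\pm\ell\nu_x)/2$.

The new means are at least $mv_x/4$ and differ from the old ones by at most $m|Z-1|v_x/4$. On $E$, the right side of (4) is therefore at most $m(Z-1)^2$. Since $\mathbf E(Z-1)^2\le1/M$, replacing $R$ by $R'$ costs at most $\sqrt\rho+C/M$.

**Step 3: Comparing the two worlds.** Because $\theta_1\ell=\theta_0\ell'$, the value $u(x)$ is the same multiple of $\nu_x$ in both worlds. By the marking theorem, $R'$ is a Poisson process. Put $r=m\ell\le\rho$ and $k=k_++k_-$. Relative to the uniform law of $(x,\nu)$, its intensity is
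$$\Lambda_r=\frac{me^{-r}r^{k-1}(1+\nu)^{k_+}(1-\nu)^{k_-}+Me^{-\rho}(\rho+\nu r)^{k_+}(\rho-\nu r)^{k_-}}{2^{k+1}\,k_+!\,k_-!}.$$
The first term comes from light points and the second from heavy points. The other world has the same formula with $r'=m\ell'$.

For $0<r\le\rho$, we bound $\Lambda_r$ below by its heavy term, and differentiate both terms using $m=\rho M$. This gives
$$\Lambda_r\ge\frac{M(\rho/4)^k}{6\,k_+!\,k_-!},\qquad|\partial_r\Lambda_r|\le\frac{Mk\rho^{k-1}}{k_+!\,k_-!}.$$
Since $k\ge1$, it follows that
$$\big(\partial_r\sqrt{\Lambda_r}\big)^2\le\frac{2M}\rho\cdot\frac{k^24^k}{k_+!\,k_-!}.$$
The last factor is summable over $(k_+,k_-)$, and $|r-r'|\le Cm\Delta/N$. Using (4) and $M^3=N^2/\Delta^2$, we obtain
$$\mathrm{TV}^2\le\frac{CM}\rho\Big(\frac{\rho M\Delta}N\Big)^2=C\rho.$$

The three steps cost $C\sqrt\rho+C/(\rho M)+o(1)$ in total. This is below $0.02$ if we take $\rho$ small, then the constant in $N\ge C\Delta^{-2}$ large, and finally $n$ large. ∎

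*Proof of Claim 13.* The true graph contains a fraction at least $0.225-o(1)$ of the records with probability $1-o(1)$. Any other polynomial of degree at most $s+1$ passes through at most $s+1$ shares. Its graph then contains a fraction at most $0.01+p+o(1)<1/5$. So step 1 succeeds.

Given the adversary's samples, each unsampled $x_i$ and each unsampled share value is uniform. Almost surely none of them is poisoned. Poison can only increase a share's frequency, so the smallest frequency tends to $(1-p)(1-t_b)/(Q-1)$. So step 2 succeeds.

Assume both steps are correct and put $\xi'=\xi+\hat g-g$. Consider a point where $\tilde h\ne\operatorname{sign}g$.

- If $\mu=0$ there, then $|g|\le|\xi'|$.
- If it is an unsampled $x_i$, then $\theta_*\mu\le|\xi'|$, so $|g|=\theta_b\mu\le2|\xi'|$.
- If it is a sampled $x_i$, then $|g|\le\Delta/(2N)+|\xi'|$. Hence $|g|\le\Delta/N$ or $|g|\le2|\xi'|$.

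Let $H$ count the sampled $x_i$ with $|g(x_i)|\le\Delta/N$. Since $\|\xi\|_1\le\varepsilon/8$,
$$\sum_x(-\tilde h\hat g)_+\le\frac{\Delta H}N+\frac\varepsilon4+3\|\hat g-g\|_1.$$
By (2), outside an event of probability $o(1)$ the test fails only if $\Delta H/N>\varepsilon/8$. This is impossible when $\varepsilon\ge8\Delta$.

In general, $x_i$ counts toward $H$ only if $\nu_i$ lies in an interval of length $2\Delta/\theta_b$ determined by $w_P(x_i)$. Condition on the unlabeled sample from $D_+$, and let $K_i$ be the number of occurrences of $x_i$. Apart from the labels at $x_i$, everything the adversary holds is independent of $\nu_i$ and of those labels. Lemma 14 therefore gives
$$\mathbf EH\le C\Delta\sum_i\mathbf E\sqrt{K_i}\le C\Delta N\min\{s/N,\sqrt{s/N}\}.$$
The last step uses $\mathbf EK_i=s/N$, together with $\sqrt{K_i}\le K_i$ and Jensen's inequality. Markov's inequality completes the proof. ∎
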